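# d-dimensional Knapsack in the Streaming Model: A Short Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ganguly and Sohler on streaming $d$-dimensional knapsack. The input is a stream of $n$ items with weights and profits in $\{\frac1\Delta,\frac2\Delta,\ldots,1\}$, $\Delta\ge2$, and all capacities are 1. The theorem says that a histogram of rounded items, occupying $2^{O(d)}\log^{d+1}d\cdot\log^{d+1}\Delta\cdot\log n$ bits, yields approximation ratio $(2(\frac12+\sqrt{2d+\frac14}))^{-1}$. Our proof consists of one estimate for a sorted list and one extremal choice of a coloring. It is self-contained and uses no probability. It also works at constant rounding precision, which removes the factor $\log^{d+1}d$ from the space bound.

## 1 Introduction

In the 0/1 knapsack problem one selects a most profitable set of items subject to a limit on their total weight. The $d$-dimensional problem has $d$ such limits, which we normalize to 1. Item $j$ has profit $p_j$ and weight $A_{s,j}$ in dimension $s$. Writing $A_s(F)=\sum_{j\in F}A_{s,j}$, the problem is

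$$\max_{F\subseteq\{1,\ldots,n\}}\ \sum_{j\in F}p_j\qquad\text{subject to } A_s(F)\le1,\quad s=1,\ldots,d\ .$$

Throughout, weights and profits lie in $\{\frac1\Delta,\frac2\Delta,\ldots,1\}$, and $n,\Delta\ge2$.

A streaming algorithm reads the items once and has too little memory to keep them. It therefore answers with a *template*, which says how many items of each type to pack, and with a profit value. The packing has to be feasible, and it has to earn at least the reported value.

Let $\kappa_d=\frac12+\sqrt{2d+\frac14}$. The main theorem of Ganguly and Sohler [4, Theorem 1] gives ratio $1/(2\kappa_d)$ in the space stated in the abstract. Their algorithm rounds the items with precision $\epsilon=\min(1/24,1/(64\log(4d)))$ and counts the items of each rounded type. Their analysis distributes a feasible solution over at most $2\kappa_d$ sacks of the rounded instance, in two stages. It first colors a hypergraph whose edges are intersections of overflowing sets. It then bounds the item weights in the remaining dimensions by a case analysis, and halves each color class at random using Hoeffding's inequality and a union bound. A separate result of [4], which we do not revisit, shows that the order $1/\sqrt d$ cannot be improved in small space.

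The closest later work we know is by Doron-Arad, Kulik and Manurangsi [3, Section 6], who give an offline $\Omega(1/\sqrt d)$-approximation. They also round both weights and their complements geometrically. They treat items that are small in every dimension separately, through a known result on randomized rounding of linear programs.

*Contributions and Overview.* We keep the algorithm of [4], and its plan of distributing a solution over few sacks and taking the best one. What is new is the way the sacks are found. In each dimension we join the items by a path, in order of weight, and spread one unit of mass over its edges. A set that overflows after rounding contains most of this mass (Lemma 1). We then color the items as cheaply as possible, paying a fixed price for each color and paying for all monochromatic mass. An overflowing class would be worth splitting, and if there were many classes then two would be worth merging (Lemma 2).

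This proves the theorem of [4] for every $0<\epsilon\le1/8$, so the precision need not depend on $d$. The factor 2 in the ratio becomes $(1+\epsilon)/\sqrt{1-4\epsilon}<1.6$, including the loss from rounding the profits. Section 4, which is not needed for the theorem, shows that the analysis of this rounding is tight up to a factor $1+O(\epsilon)$ when $d=\binom k2$ and $\Delta$ is large.

The merging step is a weighted form of the folklore proof that a graph with $d$ edges needs at most $\kappa_d$ colors (see [2]), a fact also used in [4]. Minimizing the edge mass inside the classes is a standard device in the study of judicious partitions [1, 5]. Splitting a sorted list into odd and even positions is also folklore. We use no result of these works as a black box.

## 2 Compressed representation

This section recalls the algorithm of [4]. Fix $0<\epsilon\le1/8$ and call the numbers $(1+\epsilon)^i/\Delta$, $i=0,1,2,\ldots$, *grid points*. For $x\ge1/\Delta$ let $dn(x)$ be the largest grid point that is at most $x$, and let $dn(0)=0$. Then

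$$dn(x)\le x\le(1+\epsilon)\,dn(x)\ . \tag{1}$$

For a weight $x\le1/2$, let $up(x)$ be the smaller of $1/2$ and the least grid point that is at least $x$. For a weight $x>1/2$, let $up(x)=1-dn(1-x)$. The first rule increases $x$ by at most $\epsilon x$. By (1), the second increases it by at most $\epsilon(1-x)$. Hence every weight $x$ satisfies

$$x\le up(x)\le x+\epsilon\min(x,1-x)\le1\ . \tag{2}$$

*Compressed instance.* The input $\Pi=(A,p)$ is replaced by $\Pi'=(A',p')$, where $A'_{s,j}=up(A_{s,j})$ and $p'_j=dn(p_j)$. The *type* of item $j$ is $(A'_{1,j},\ldots,A'_{d,j},p'_j)$. The algorithm maintains a histogram $H$ with one counter per type. When the stream ends, it searches all integer arrays $M$ with $0\le M\le H$. It reports one that describes an optimal solution of $\Pi'$, together with its value $\mathrm{OPT}(\Pi')$.

Rounding never lowers a weight and never raises a profit. So any set of items chosen according to $M$ is feasible for $\Pi$ and earns at least the reported value.

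*Space requirement.* The interval $[1/\Delta,1]$ contains $L=1+\lfloor\log_{1+\epsilon}\Delta\rfloor=O(\epsilon^{-1}\log\Delta)$ grid points. A rounded profit is one of them. A rounded weight is $1/2$, $1$, $g$ or $1-g$ for such a point $g$. The number of bits in $H$ is therefore at most

$$(2L+2)^d\,L\,\lceil\log_2(n+1)\rceil\ \le\ 2^{O(d)}\,\epsilon^{-(d+1)}\log^{d+1}\Delta\cdot\log n\ . \tag{3}$$

## 3 Conflict Graph and its Coloring

Let $F$ be a feasible solution of $\Pi$ with $m\ge2$ items. A set $S\subseteq F$ *overflows in dimension $s$* if $A'_s(S)>1$. Put $\lambda=1-4\epsilon$, so that $1/2\le\lambda<1$.

**Definition 1.** *For a dimension $s$, list the items of $F$ by their original weights $x_1\ge x_2\ge\cdots\ge x_m$ in that dimension, breaking ties arbitrarily, and let $Z=x_2+\cdots+x_m>0$. The path $P_s$ visits the items in this order. For $2\le i\le m$, its edge between positions $i-1$ and $i$ has* mass *$x_i/Z$. The* conflict graph *is the union of $P_1,\ldots,P_d$ on the vertex set $F$, with parallel edges kept.*

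Each path has mass 1, so the conflict graph has mass $d$.

**Lemma 1.** *If $S\subseteq F$ overflows in dimension $s$, then the edges of $P_s$ with both ends in $S$ have total mass greater than $\lambda$.*

*Proof.* Since $F$ is feasible, $x_1\le1-Z$. By (2), the first item has rounded weight at most $\epsilon+(1-\epsilon)x_1\le1-(1-\epsilon)Z$, and the others together have rounded weight at most $(1+\epsilon)Z$. Thus $A'_s(F)\le1+2\epsilon Z$. As $A'_s(S)>1$, we get

$$A_s(F\setminus S)\le A'_s(F\setminus S)<2\epsilon Z\ .$$

The item in position $i$ lies on at most two edges of $P_s$, each of mass at most $x_i/Z$. So the edges of $P_s$ that touch $F\setminus S$ have total mass at most $2A_s(F\setminus S)/Z<4\epsilon$. All other edges of $P_s$ lie inside $S$. □

**Lemma 2.** *$F$ can be partitioned into at most $\kappa_d/\sqrt\lambda$ feasible solutions of $\Pi'$.*

*Proof.* Among all partitions of $F$ into non-empty color classes, choose one that minimizes the cost

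$$\lambda\cdot(\text{number of classes})+(\text{total mass of the monochromatic edges})\ .$$

Let $k$ be its number of classes.

*Splitting.* Suppose a class $S$ overflows in dimension $s$. Split $S$ into its items at odd positions of $P_s$ and its items at even positions of $P_s$. This adds at most one class and creates no monochromatic edge. Every edge of $P_s$ inside $S$ ceases to be monochromatic, which saves more than $\lambda$ by Lemma 1. The cost drops, a contradiction. So every class is feasible for $\Pi'$.

*Merging.* The edges between any two classes have total mass at least $\lambda$, since otherwise merging the two would lower the cost. Summing over all pairs of classes gives $\lambda\binom k2\le d$. Hence

$$k\le\tfrac12+\sqrt{\tfrac{2d}{\lambda}+\tfrac14}\le\kappa_d/\sqrt\lambda\ .\qquad\square$$

**Theorem 1.** *Let $0<\epsilon\le1/8$, and let $\Pi$ have unit capacities and weights and profits in $\{\frac1\Delta,\ldots,1\}$. The deterministic one-pass algorithm of Section 2 stores the rounded instance in a histogram of $2^{O(d)}\epsilon^{-(d+1)}\log^{d+1}\Delta\cdot\log n$ bits. Its template is feasible for $\Pi$ and earns at least the reported value*

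$$\mathrm{OPT}(\Pi')\ \ge\ \frac{\sqrt{1-4\epsilon}}{1+\epsilon}\cdot\frac{\mathrm{OPT}(\Pi)}{\kappa_d}\ \ge\ \frac{\mathrm{OPT}(\Pi)}{2\left(\frac12+\sqrt{2d+\frac14}\right)}\ .$$

*In particular, $\epsilon=\min(1/24,1/(64\log(4d)))$ gives the ratio and the space bound of [4, Theorem 1], and $\epsilon=1/8$ gives that ratio with $2^{O(d)}\log^{d+1}\Delta\cdot\log n$ bits.*

*Proof.* Section 2 gives the validity of the template and the space bound (3). Let $F$ be an optimal solution of $\Pi$. It is a union of at most $\kappa_d/\sqrt\lambda$ feasible solutions of $\Pi'$. This is Lemma 2 if $|F|\ge2$, and a single item remains feasible by (2).

By (1), the rounded profits of $F$ sum to at least $\mathrm{OPT}(\Pi)/(1+\epsilon)$. Taking the most profitable part proves the first inequality. The second holds because $(1+\epsilon)/\sqrt{1-4\epsilon}\le9\sqrt2/8<2$. □

## 4 Lower Bound: The Loss due to Rounding

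As $\epsilon$ tends to 0, the first guarantee of Theorem 1 tends to $1/\kappa_d$. The following example shows that the rounding can really lose a factor $\kappa_d$. It borrows from the lower bound in [4] the idea of giving each pair complementary weights in a dimension of its own.

**Theorem 2.** *Let $0<\epsilon\le1/8$, $k\ge2$, $d=\binom k2$ and $\Delta\ge4k/\epsilon$. There is an instance $\Pi$ whose rounding $\Pi'$ from Section 2 satisfies $\mathrm{OPT}(\Pi')\le\mathrm{OPT}(\Pi)/\kappa_d$.*

*Proof.* Here $\kappa_d=k$. Let $g<g'$ be the two largest grid points that are at most $1/2$; they exist because $\Delta\ge64$. From $g(1+\epsilon)^2>1/2$ we get $g>1/4$, so $g'-g=\epsilon g>k/\Delta$. The open interval $(g,g')$ therefore contains multiples $x$ and $y=x+(k-2)/\Delta$ of $1/\Delta$.

Take $k$ items of profit 1 and one dimension for each pair $i<j$. In that dimension, give item $i$ weight $x$, item $j$ weight $1-y$, and every other item weight $1/\Delta$. These weights sum to 1, so $\mathrm{OPT}(\Pi)=k$. After rounding, items $i$ and $j$ together weigh $g'+(1-g)>1$ in their dimension. No two items fit together, so $\mathrm{OPT}(\Pi')\le1$. □
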